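# A Sharp Smoothness Threshold for Local Convergence of Gradient-Penalized Robust λ-Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how smooth the data must be for the robust λ-Policy Iteration algorithm of Tanzanakis and Lygeros to converge near an equilibrium. Its cost contains the squared gradient of the current value function, so every iteration consumes a derivative. We study the exact algorithm for regulation. We assume that the linearized problem has a stabilizing solution, with closed-loop spectral radius $\theta$, that passes a finite spectral test.

Suppose that the $m$-th derivatives of the dynamics, the squared uncertainty bound and the initial guess are $O(b^{m^2})$ with $b\theta<1$, and that the quadratic part of the guess is close to that solution. Then, in any dimension, the algorithm converges geometrically with all derivatives near the equilibrium. This covers analytic and Gevrey data.

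The constant $1/\theta$ cannot be increased. For scalar linear plants with a positive pole and any $b>1/\theta$, we construct uncertainty bounds for which $C^2$ convergence fails for every λ, and others for which the Bellman equation has no smooth solution with the given quadratic part. For the same plants with quadratic data, that smooth solution is locally unique, but there is a continuum of $C^k$ solutions for every finite $k$.

## I. Introduction

Robust stabilization of an uncertain plant can often be reduced to optimal control of its nominal model with an enlarged cost [2]. The reduction suits learning-based control, since dynamic programming can then be run on nominal data. Discrete-time nonlinear versions appear in [3], [4]. Tanzanakis and Lygeros [1] treat general nonlinear dynamics. They add to the stage cost the squared gradient of the value function at the successor state, and solve the resulting equation by a variant of λ-Policy Iteration (λ-PI) [5].

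The guarantees in [1] are conditional. The robustness theorem assumes that a $C^2$ solution exists. The convergence theorem assumes that the gradient norms decrease at every state and iteration, and it identifies the limit through uniqueness results for ordinary Bellman equations. However, the ordinary theory rests on monotonicity and needs no derivatives [6]. The penalized operator is not monotone, and it differentiates its argument. This raises a question that, to our knowledge, has not been posed: *how smooth must the plant and the uncertainty bound be for the algorithm to converge?*

Two effects compete. Each iteration takes one more derivative, but evaluates it closer to the equilibrium by a factor of about $\theta$. Heuristically, after $m$ iterations the $m$-th derivative of the data is read at distance $\theta^m$ and enters with weight $(\theta^m)^m$. We prove that this balance gives the threshold for the nonlinear algorithm.

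The closest earlier work falls into three groups.

1. Equations with a contracted argument are classical [7], and their analytic solutions near attracting fixed points are studied in [8], [9]. Kawagishi and Yamanaka [10] showed that a contracted argument can compensate for a loss of derivatives in Gevrey Cauchy problems; see also [11]. Bounds of the form $b^{m^2}$ are known as $q$-Gevrey bounds [12].
2. Taylor coefficients of ordinary value functions obey triangular recursions [13], [14].
3. Ordinary Bellman equations can have additional, destabilizing solutions [15].

In the first group the contraction is prescribed, whereas here it depends on the gradient of the unknown. The second group cannot detect our counterexamples, whose data have the Taylor series of a linear-quadratic problem. In contrast to the third group, the additional solutions found here are positive definite and stabilizing.

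In this work, under Assumptions 1 and 2 on the linearization:

1) We prove local existence of a smooth solution and local geometric convergence of λ-PI below the threshold $1/\theta$, with no hypothesis on the later iterates.
2) We show on scalar plants that both conclusions can fail at every level above the threshold.
3) We show on the same plants that no finite order of differentiability gives uniqueness, even for quadratic data.

Section II defines the problem. Sections III, IV and V present the three contributions, and Section VI concludes. The proofs are in the appendices.

**Notation.** $\|\cdot\|_2$ is the Euclidean or induced norm, $F^{\circ l}$ is the $l$-fold iterate of $F$, and $a_+=\max(a,0)$. Smooth means $C^\infty$. A smooth function is *flat* if it vanishes at the origin with all its derivatives. Constants $C$ may change from line to line.

## II. Problem Definition

We consider regulation to the origin of
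$$x_{k+1}=f(x_k,u_k)+d(x_k),\qquad \|d(x)\|_2\le\Delta(x),\tag{1}$$
where $f(0,0)=0$ and $\Delta(0)=0$. Fix $S,R\succ0$, $\gamma\in(0,1]$, $\rho\ge1$ and $\lambda\in[0,1]$, and set
$$q(x)=x^TSx+\rho^2\Delta^2(x),\qquad \ell(x,u)=q(x)+u^TRu.$$
The state and input sets $\mathcal X,\mathcal U$ are compact convex neighborhoods of the origin. Minima are taken over $u\in\mathcal U$ with $f(x,u)\in\mathcal X$.

With zero reference and $V=\min_uQ$, the Bellman equation [1, (6)–(8)] reads
$$V(x)=\min_u\Big\{\ell(x,u)+\gamma\big(V+\tfrac14\|\nabla V\|_2^2\big)(f(x,u))\Big\}.\tag{2}$$
Here we use $\nabla_xQ=\nabla V$ at interior minimizers, the only kind that will occur. Solutions are understood to be nonnegative with $V(0)=0$.

After one step, every Q-function of [1, Algorithm 1] has the form $Q^i=\ell+\gamma H^i\circ f$, so we start from this form. Given $H$, let $\mu_H$ be the minimizer of $\ell+\gamma H\circ f$ over $u$, and let $V_H$ be the minimum. Put
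$$F_H(x)=f(x,\mu_H(x)),\qquad \mathcal TH=V_H+\tfrac14\|\nabla V_H\|_2^2 .$$
Since $Q^{i+1}(\cdot,\mu_{H^i})=V_{H^i}+\gamma(H^{i+1}-H^i)\circ F_{H^i}$, the algorithm becomes
$$H^{i+1}=\mathcal TH^i+\lambda\gamma\,(H^{i+1}-H^i)\circ F_{H^i},\qquad H^{i+1}(0)=0.\tag{3}$$

Suppose that $H^i$, $\mathcal TH^i$ and $F=F_{H^i}$ are smooth and vanish at $0$, and that $\|DF^{\circ l}\|\le Ca^l$ with $a<1$. The chain rule and induction on $m$ give $\|D^mF^{\circ l}\|\le C_ma^l$. The unique continuous solution of (3) is then
$$H^{i+1}=H^i+\sum_{l\ge0}(\lambda\gamma)^l(\mathcal TH^i-H^i)\circ F^{\circ l},\tag{4}$$
and the series converges with all derivatives.

**Assumption 1.** The functions $f$ and $\Delta^2$ are smooth near the origin. Let $Ax+Bu$ be the linear part of $f$, and $x^TS_\rho x$ the quadratic part of $q$. There is $P\succ0$ such that
$$P=S_\rho+K^TRK+\gamma A_c^TGA_c,$$
where
$$G=P+P^2,\qquad K=-\gamma(R+\gamma B^TGB)^{-1}B^TGA,\qquad A_c=A+BK.$$
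The spectral radius $\theta$ of $A_c$ is less than $1$.

On homogeneous polynomials of degree $k$, define $\mathcal Ch=h\circ A_c$, $\mathcal Dh=(Px)^T\nabla h$ and
$$L_k=\gamma\,(I-\lambda\gamma\mathcal C)^{-1}(1-\lambda+\mathcal D)\,\mathcal C .$$

**Assumption 2.** The supremum $\kappa_*$ of the spectral radii of $L_k$, $k\ge2$, is less than $1$.

*Remark 1:* Assumption 1 says that $x^TPx$ solves the linearized version of (2). Assumption 2 says that (3) is linearly stable on each Taylor coefficient (Lemma 1). It is a finite test, because $\|L_k\|=O(k\vartheta^k)$ in a suitable norm for any $\vartheta\in(\theta,1)$. It holds for every λ if $\|A_c\|_2^2(1+2\|P\|_2)<1$. Indeed, in the multilinear norm $\|\mathcal C\|\le\|A_c\|_2^k$ and $\|\mathcal D\|\le k\|P\|_2$, while $\|A_c\|_2^k(1+k\|P\|_2)<1$ by Bernoulli's inequality.

We measure smoothness by the *growth index* $\operatorname{ind}(\varphi)$. This is the infimum of all $b>1$ for which, on some neighborhood of the origin and for some $C$,
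$$\sup\|D^m\varphi\|\le C\,b^{m^2}\qquad\text{for all }m\ge0.$$
Analytic functions and Gevrey functions of every order have index $1$.

## III. Convergence Below the Threshold

In this section, we show that contraction compensates for the loss of derivatives when the index is below $1/\theta$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\kappa\in(\kappa_*,1)$, $\beta\theta<1$ and $\operatorname{ind}(f),\operatorname{ind}(\Delta^2)<\beta$. There is $\delta>0$ with the following property. If*
$$H^0(x)=x^TG_0x+O(\|x\|_2^3),\qquad\|G_0-G\|_2\le\delta,\qquad\operatorname{ind}(H^0)<\beta,$$
*then there are an ellipsoid $\mathcal X$ and a ball $\mathcal U$, centered at the origin, such that:*

1) *The iteration (3) is defined for all $i$. Each $\mu_{H^i}$ is unique and smooth, and each $F_{H^i}$ is a contraction of $\mathcal X$ in a fixed norm.*
2) *For every $m$, the functions $H^i$, $V_{H^i}$ and $\mu_{H^i}$ converge in $C^m(\mathcal X)$ with error $O(\kappa^i)$. The limit $V^\star=x^TPx+O(\|x\|_2^3)$ solves (2).*
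3) *The germ of $V^\star$ at the origin does not depend on $H^0$.*

*Proof:* See Appendix A. ∎

*Remark 2:* Theorem 1 supplies locally the solution whose existence is assumed in [1, Theorem 1], and the robustness argument of [1] then applies. Let $\gamma=1$ and $\rho^2>1+\|P\|_2$, and let $F$ be the limiting closed loop. For small $x$ and $\|d\|_2\le\Delta(x)$, Taylor's theorem gives
$$V^\star(F(x)+d)\le\big(V^\star+\tfrac14\|\nabla V^\star\|_2^2\big)(F(x))+\rho^2\|d\|_2^2\le V^\star(x)-x^TSx.$$
Hence the limiting policy makes (1) locally exponentially stable.

## IV. Failure Above the Threshold

In this section, we show that $1/\theta$ is optimal already for scalar linear plants.

**Assumption 3.** The plant is scalar, with $f(x,u)=Ax+u$ and $A>0$. Moreover, $\Delta^2(x)=\Delta_0^2x^2+\eta(x)/\rho^2$, where $\Delta_0>0$ and $\eta$ is flat.

Write $q=q_0x^2+\eta$, $P=p$ and $G=g$. Then $\theta=AR/(R+\gamma g)$. Define
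$$\chi(z)=1-\gamma\theta^z(1+pz).\tag{5}$$
For every λ, Assumption 2 is equivalent to $\chi(k)>0$ for all integers $k\ge2$. Neither Assumption 1 nor Assumption 2 depends on $\eta$.

**Theorem 2.** *Let Assumptions 1 to 3 hold and let $\beta>1/\theta$. One can choose $\eta$ with $\operatorname{ind}(\eta)<\beta$ so that the following holds for every $\lambda\in[0,1]$ and all $\mathcal X,\mathcal U$. If the iterates (3) from $H^0=gx^2$ exist as nonnegative $C^2$ functions, then every neighborhood of the origin contains a point where*
$$2R+\gamma(H^i)''\le0\quad\text{for some }i.$$
*In particular, the iterates do not converge in $C^2$ on any neighborhood of the origin.*

*Proof:* See Appendix B. ∎

The displayed quantity is $\partial_u^2Q^i$, expressed at the successor state. Thus policy improvement loses strong convexity arbitrarily close to the equilibrium. The next obstruction is independent of the algorithm.

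**Theorem 3.** *Let Assumptions 1 to 3 hold and let $\beta>1/\theta$. One can choose $\eta$ with $\operatorname{ind}(\eta)<\beta$ so that (2) has no smooth solution $V=px^2+O(x^3)$ on any neighborhood of the origin.*

*Proof:* See Appendix C. ∎

*Remark 3:* Every $\theta\in(0,1)$ occurs. Take $A=\gamma=1$, any $p>0$ with $\theta(1+p)<1$, $R=g\theta/(1-\theta)$ and $q_0=p-\theta g$. One instance is
$$f=x+u,\quad\gamma=1,\quad S=\tfrac1{16},\quad R=\tfrac34,\quad\rho=2,\quad\Delta_0=\tfrac18.\tag{6}$$
The equation for $p$ is $32p^3+4p^2-4p-3=0$, whose only nonnegative root is $1/2$. Hence $\theta=1/2$, and the threshold is derivative growth $2^{m^2}$. For this plant, Theorem 3 excludes every smooth solution.

## V. Solutions of Finite Smoothness

We now turn to uniqueness, which [1] uses in the class $C^2$.

**Theorem 4.** *Let Assumptions 1 to 3 hold with $\eta=0$.*

1) *Every smooth solution $V=px^2+O(x^3)$ of (2) equals $px^2$ near the origin.*
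2) *For every integer $k\ge2$, there is a zero $s+\mathrm i\omega$ of $\chi$ with $s>k$ and $\omega>0$ such that, on a fixed interval and for all small real $c$, equation (2) has a $C^k$ solution*
$$V_c(x)=px^2+2c\,|x|^s\cos(\omega\ln|x|)+O(|x|^{2s-2}).$$
*The associated Q-functions are $C^k$ and tend to the quadratic one in $C^k$ as $c\to0$. Different values of $c$ give different stabilizing policies.*

*Proof:* See Appendix D. ∎

*Remark 4:* Started from the Q-function of $V_c$, the algorithm is stationary, and conditions (13) and (14) of [1] hold with equality. Those conditions therefore do not determine the limit. The robustness test [1, (10)] does not determine it either. For the quadratic solution of (6) the test reads $4\ge15/8$, so every $V_c$ with small $c$ also passes.

## VI. Conclusion

Under a finite test on the linearization, gradient-penalized λ-PI converges locally when the growth index of the data is below the reciprocal of the closed-loop spectral radius. Scalar examples show that no larger constant guarantees convergence or smooth solvability, and that finite smoothness does not give uniqueness. Our results concern exact iteration and regulation. The critical index $1/\theta$, persistent references and least-squares approximation are left for future work.

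## Appendix A: Proof of Theorem 1

Low-order derivatives are controlled by Taylor coefficients, in the spirit of [13], and high-order derivatives by weighted majorants. Define
$$\Psi(H,Y)=\mathcal TH+\lambda\gamma(Y-H)\circ F_H .$$
As in [1, Lemma 1], we use the inner iteration $Y^{i,0}=H^i$, $Y^{i,j+1}=\Psi(H^i,Y^{i,j})$. These functions are the partial sums of (4).

### A. Taylor Coefficients

In this subsection the iteration acts on germs, using the local minimizer near $u=0$.

**Lemma 1.** *Let $G_0$ be sufficiently close to $G$. Each Taylor coefficient of $H^i$ at $0$ converges, with error $O(\kappa^i)$, to a limit independent of $H^0$. Each Taylor coefficient of $Y^{i,j}$ is bounded in $(i,j)$, and the quadratic part of $Y^{i,j}$ is within $C\|G_0-G\|_2$ of $G$.*

*Proof:* Let $H$ have homogeneous Taylor terms $H_2,H_3,\dots$, where $H_2=x^TG'x$ and $G'$ is near $G$. By implicit differentiation, each coefficient of the next iterate $H^+$ is a smooth function of finitely many coefficients of $H$.

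Differentiate in a direction $h=O(\|x\|_2^k)$, $k\ge2$, and denote variations by dots. The first-order condition gives $\dot F=O(\|x\|_2^{k-1})$, and the envelope theorem gives $\dot V=\gamma h\circ F$. Therefore
$$\dot H^+-\lambda\gamma\dot H^+\circ F=\gamma\big(1-\lambda+\tfrac12\nabla V^T\nabla\big)(h\circ F)+\lambda\gamma\big(\nabla(H^+-H)\circ F\big)^T\dot F.$$
The right side is $O(\|x\|_2^k)$, and its term of degree $k$ depends only on $G'$ and $h_k$. Hence $H_k^+$ depends only on $H_2,\dots,H_k$, and its derivative in $H_k$ is an operator $L_k(G')$ depending only on $G'$. When $G'=G$, the last term above has order at least $k+1$, so $L_k(G)=L_k$.

For $k=2$, the fixed point $G$ is therefore attracting, and $\|G_i-G\|_2\le C\kappa^i\|G_0-G\|_2$. For $k\ge3$,
$$H^{i+1}_k=L_k(G_i)H^i_k+b_k^i,$$
where $b_k^i$ is a smooth function of the lower-order terms. Assumption 2 and induction on $k$ give the first claim. The others follow from (4), because the bounds $\|D^mF_{H^i}^{\circ l}(0)\|\le C_ma^l$ are now uniform in $i$. ∎

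### B. Weights

Choose $\vartheta\in(\theta,1/\beta)$ and an inner-product norm $|\cdot|$ with $|A_c|<\vartheta$. On pairs use $|x|+|u|$. Choose $t,\tau$ with
$$|A_c|\,t<\tau<1<\vartheta t,$$
and put $T=(1+|K|)t+1$. Write $[\varphi]_m=\|D^m\varphi\|/m!$, using multilinear operator norms. For $0\le s\le1$, define
$$w_m(s)=\sup_{j\in\mathbb N_0}\ s^j\,\vartheta^{\,j(m+j)}\,\beta^{(m+j-3)_+^2}.$$
Since $\vartheta\beta<1$, these numbers are finite and $w_0=\dots=w_3=1$. They are log-convex in $m$, nondecreasing in $m$ and $s$, and at least $\beta^{(m-3)_+^2}$. Shifting $j$ by one gives
$$s\,\vartheta^{m+1}w_{m+1}(\vartheta s)\le w_m(s).\tag{7}$$
This inequality absorbs the lost derivative.

Fix $s$ and $c\in\{1,2\}$, and let $\omega_k=w_{k+c}(\vartheta s)$. At a given point, set
$$\langle\varphi\rangle_a=\sum_{k\ge1}\frac{[\varphi]_k\,a^k}{\omega_k},\qquad N_a(\varphi)=|\varphi|+\langle\varphi\rangle_a .$$
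Log-convexity and $\omega_0=\omega_1=1$ imply $\omega_j\omega_k\le\omega_{j+k}$, and also $\omega_k\omega_{m_1}\cdots\omega_{m_k}\le\omega_{m_1+\dots+m_k}$ when all $m_j\ge1$. The formulas of Leibniz and Faà di Bruno then yield
$$N_a(\varphi\psi)\le C\,N_a(\varphi)N_a(\psi),\qquad\langle\varphi\circ\psi\rangle_a\le\langle\varphi\rangle_{\langle\psi\rangle_a}.\tag{8}$$
The product may be any fixed bilinear product, and the outer function is evaluated at the image point. Both rules also hold for sums truncated at a common order.

The rescaling
$$(f,q,H)\mapsto\big(\sigma^{-1}f(\sigma\,\cdot),\ \sigma^{-2}q(\sigma\,\cdot),\ \sigma^{-2}H(\sigma\,\cdot)\big)$$
commutes with (3). Let $f_1=f-Ax-Bu$ and $q_1=q-x^TS_\rho x$. Since their indices are below $\beta$, for any $\varepsilon>0$ and all small $\sigma$ the rescaled data satisfy
$$\sum_{k\ge0}T^k\beta^{-(k-3)_+^2}\sup\big([D^jf_1]_k+[\nabla q_1]_k\big)\le\varepsilon,\qquad j=0,1,2,\tag{9}$$
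on $|x|\le1$, $|u|\le|K|+1$.

We use this input set and $\mathcal X=\{|x|\le r\}$ with $r\le1$. For smooth $h$ with $h(0)=0$ and $\nabla h(0)=0$, define
$$\|h\|_{(j)}=\sup_{m\ge2}\ \sup_{x\in\mathcal X}\frac{[h]_m(x)}{w_{m+j}(|x|)},\qquad j=0,1.$$
Let $\mathcal K$ be the set of such functions $H$ with $\|H-x^TGx\|_{(0)}\le\varepsilon$.

### C. A One-Step Estimate

**Lemma 2.** *There are $\varepsilon,C>0$, independent of $r$ and $\sigma$, for which (9) implies the following. For $H\in\mathcal K$, the policy $\mu_H$ is unique and smooth, $F_H(0)=0$ and $\|DF_H\|\le\vartheta$. For $H,Y,\tilde H,\tilde Y\in\mathcal K$ and $m\ge2$,*
$$[\Psi(H,Y)]_m(x)\le Cm(\vartheta t)^{-m}w_m(|x|),\tag{10}$$
$$[\Psi(H,Y)-\Psi(\tilde H,\tilde Y)]_m(x)\le Cm(\vartheta t)^{-m}w_{m+1}(|x|)\,\alpha,\tag{11}$$
*where $\alpha=\|H-\tilde H\|_{(1)}+\|Y-\tilde Y\|_{(1)}$.*

*Proof:* Fix $x$, and put $s=|x|$ and $M=R+\gamma B^TGB$.

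*1) The minimizer.* Up to a term independent of $u$, the objective is
$$(u-Kx)^TM(u-Kx)+O\big(\varepsilon(|x|^2+|u|^2)\big).$$
For small $\varepsilon$, the input $Kx$ is admissible, so every minimizer lies in a ball $|u-Kx|\le C\sqrt\varepsilon\,s$. On that ball, $|f(x,u)|\le\vartheta s$ and the Hessian in $u$ is $2M+O(\varepsilon)$. The minimizer $\mu$ is thus unique, interior and smooth.

Let $e=\nabla H-2Gx$ and $\phi=(\mathrm{id},\mu)$. The first-order condition and the envelope theorem give
$$\begin{aligned}2M(\mu-Kx)&=-\gamma B^T(2G\,f_1\circ\phi+e\circ F)-\gamma(\partial_uf_1\circ\phi)^T(\nabla H\circ F),\\ F-A_cx&=B(\mu-Kx)+f_1\circ\phi,\\ \nabla V&=\nabla q+\gamma(\partial_xf\circ\phi)^T(\nabla H\circ F).\end{aligned}\tag{12}$$

*2) Bounds.* Use $c=1$. At $F(x)$ we have $[e]_k\le C\varepsilon(k+1)\omega_k$, so $N_\tau(e)\le C\varepsilon$.

Truncate the sums at any finite order. Suppose that $a\le t$, $\langle F\rangle_a\le\tau$ and $\langle\phi\rangle_a\le T$. By (8), (9) and (12),
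$$\langle\mu-Kx\rangle_a+\langle F-A_cx\rangle_a\le C\varepsilon.$$
For small $\varepsilon$, independent of the truncation, this implies $\langle F\rangle_a<\tau$ and $\langle\phi\rangle_a<T$. By continuity from $a=0$, both bounds hold at $a=t$. Removing the truncation gives $\langle F\rangle_t\le\tau$ and $\langle\phi\rangle_t\le T$. In particular, $\|DF\|\le\tau/t<\vartheta$.

Put $Z=(F,\ \nabla V,\ \nabla(Y-H)\circ F)$. By (8) and (12),
$$|Z|\le Cs,\qquad[Z]_k\le Ct^{-k}w_{k+1}(\vartheta s)\quad(k\ge1).\tag{13}$$

*3) Differences.* Use $c=2$ and write $N=N_t$. The preceding bounds remain valid, since the weights have increased. They also hold for convex combinations of $F,\tilde F$ and of $\phi,\tilde\phi$. On $\{|y|\le\vartheta s\}$ we now have
$$N_\tau(De)\le C\varepsilon,\qquad N_\tau(e-\tilde e)\le C\alpha,$$
and the same bounds with $Y$ in place of $H$. Apply (8) to
$$e\circ F-e\circ\tilde F=\int_0^1De\circ\big(\tilde F+\xi(F-\tilde F)\big)\,d\xi\ (F-\tilde F)$$
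and to the analogous formulas for $f_1$ and $Df_1$. This gives
$$N(e\circ F-\tilde e\circ\tilde F)\le C\alpha+C\varepsilon N(F-\tilde F),$$
$$N(D^jf_1\circ\phi-D^jf_1\circ\tilde\phi)\le C\varepsilon N(\mu-\tilde\mu),\qquad j=0,1.$$
Subtracting the two copies of (12), the finite quantity $X=N(\mu-\tilde\mu)+N(F-\tilde F)$ satisfies $X\le C\alpha+C\varepsilon X$. Hence $X\le C\alpha$. The same formulas then give $N(Z-\tilde Z)\le C\alpha$, so
$$[\mu-\tilde\mu]_k+[Z-\tilde Z]_k\le C\alpha\,t^{-k}w_{k+2}(\vartheta s)\quad(k\ge0).\tag{14}$$

*4) The lost derivative.* We have
$$\nabla\Psi=\nabla V+\tfrac12(D\nabla V)^T\nabla V+\lambda\gamma(DF)^T\big(\nabla(Y-H)\circ F\big).$$
This is a linear function of $Z$ plus a bilinear function of $(DZ,Z)$. Consequently,
$$[\Psi]_m\le C[Z]_{m-1}+C\sum_{k=1}^m[Z]_k[Z]_{m-k}.$$
The term $k=m$ contains the factor $|Z|\le Cs$. For the other terms, $w_{k+1}w_{m-k+1}\le w_m$, by log-convexity and $w_2=1$. Thus
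$$[\Psi]_m\le Ct^{-m}\big(s\,w_{m+1}(\vartheta s)+m\,w_m(\vartheta s)\big),$$
and (7) proves (10).

Similarly, the left side of (11) is at most
$$C[Z-\tilde Z]_{m-1}+C\sum_{k=0}^m[Z-\tilde Z]_k\big([Z]_{m-k}+[\tilde Z]_{m-k}\big).$$
For $k<m$ we have $w_{k+2}w_{m-k+1}\le w_{m+1}$. By (13) and (14), the expression is at most
$$C\alpha t^{-m}\big(s\,w_{m+2}(\vartheta s)+m\,w_{m+1}(\vartheta s)\big).$$
Now (7) proves (11). ∎

### D. Completion of the Proof

Fix $\varepsilon,C$ from Lemma 2. Choose $m_0\ge3$ and then $r$ so that
$$\varepsilon_1:=\sup_{m\ge m_0}Cm(\vartheta t)^{-m}\le\min\{\varepsilon/2,\kappa/3\},\qquad 2^{m_0}r\,w_{m_0+1}(1)\le1.$$
Let $J(h)=2^{m_0}\max_{2\le k<m_0}[h]_k(0)$. Taylor's theorem, applied to the derivatives of order below $m_0$, gives
$$\|h\|_{(j)}\le J(h)+\sup_{m\ge m_0}\ \sup_{x\in\mathcal X}\frac{[h]_m(x)}{w_{m+j}(|x|)},\qquad j=0,1.\tag{15}$$

Rescaling multiplies Taylor terms of degree $k$ by $\sigma^{k-2}$. By Lemma 1, we can choose $\delta$ and then $\sigma$ so that (9) holds, $H^0\in\mathcal K$, and $J(Y^{i,j}-x^TGx)\le\varepsilon/2$ for all $i,j$.

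If $H^i\in\mathcal K$, then (10), (15) and induction on $j$ give $Y^{i,j}\in\mathcal K$. Since (4) converges with all derivatives, $H^{i+1}\in\mathcal K$. This proves part 1).

Let $E^i=H^{i+1}-H^i$. Since $H^{i+1}=\Psi(H^i,H^{i+1})$, (11) and (15) yield
$$\|E^{i+1}\|_{(1)}\le J(E^{i+1})+\varepsilon_1\big(\|E^i\|_{(1)}+\|E^{i+1}\|_{(1)}\big).$$
By Lemma 1, $\|E^{i+1}\|_{(1)}\le\frac\kappa2\|E^i\|_{(1)}+C\kappa^i$, so $\|E^i\|_{(1)}=O(\kappa^i)$. Together with (14), this gives the stated convergence. The limit satisfies $H=\mathcal TH$, so $V_H$ solves (2). This proves part 2).

For part 3), take $\sigma$ small enough for two given initializations. Decreasing $\sigma$ only restricts a run to a smaller invariant ellipsoid. The same inequality, applied to $H^i-\tilde H^i$, shows that the two limits agree there. ∎

## Appendix B: Proof of Theorem 2

*1) Construction.* Fix $b\in(1/\theta,\beta)$ and put $x_j=\theta^j$. Take a Gevrey cutoff $\psi$ that is supported in $[-\frac12,\frac12]$, equals $1$ near $0$, and satisfies $|\psi^{(m)}|\le C^{m+1}m!^2$. On its support, $|(y^N)^{(l)}|\le2^ll!$ by Cauchy's estimate. Hence $\psi_N(y)=y^N\psi(y)$ satisfies a bound of the same form, uniformly in $N$.

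Choose rapidly increasing integers $n_k$ with $n_k/n_{k-1}\to\infty$, so that $N_k=n_k-n_{k-1}+2$ is strictly increasing. Define
$$\eta(x)=-\sum_kb^{-N_k^2}\,\psi_{N_k}\big(b^{2N_k}(x-x_{n_k})\big).$$
Since $b^{-2N_k}=o(\theta^{n_k})$, after discarding finitely many terms the $k$-th support contains no $x_j$ other than $x_{n_k}$. The $m$-th derivative of the $k$-th term is at most
$$C^{m+1}m!^2\,b^{\,m^2-(N_k-m)^2}.$$
Thus $\eta$ is smooth and flat, and $\operatorname{ind}(\eta)\le b$.

*2) The greedy step.* Suppose that $2R+\gamma(H^i)''>0$ for all $i$ on an interval $I$ around $0$. Put $h^i=H^i-gx^2$, $v^i=V_{H^i}-px^2$ and $F^i=F_{H^i}$.

Since $H^i\ge0=H^i(0)$, comparison with the successor state $0$ gives $|F^i(x)|\le2A|x|$ for small $x$. Hence, on a neighborhood independent of $i$, $F^i$ is the inverse of the increasing map
$$y\mapsto\frac y\theta+\frac{\gamma}{2RA}(h^i)'(y),\qquad y\in I.\tag{16}$$
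The envelope theorem gives
$$(v^i)'=\eta'-2RA(F^i-\theta x)=\eta'+\gamma\theta\,(h^i)'\circ F^i.\tag{17}$$

*3) Propagation along the orbit.* Fix a large $k$, and write $n=n_k$, $N=N_k$ and $j_0=n_{k-1}+1=n-N+3$. We claim that for $0\le i\le N-2$ the function $h^i$ is smooth on $[0,x_{j_0}]$, and that for $j\ge j_0$,
$$h^i(x_j+\xi)=-c_{i,j}\,\xi^{N-i}+O(\xi^{N-i+1}),\qquad c_{i,j}\ge0.\tag{18}$$
This holds for $i=0$ with $c_{0,j}=0$. Assume it for some $i$ with $M=N-i\ge3$.

By (16), $F^i$ is a smooth increasing map of $[0,x_{j_0}]$ onto $[0,x_{j_0+1}]$, with $F^i(x_j)=x_{j+1}$ and $(F^i)'(x_j)=\theta$. Its iterates tend uniformly to $0$, and $(F^i)'(0)=\theta$ by continuity. Therefore (4) applies on this interval.

We have $v^i(x_j)=0$, because $\eta(x_j)=h^i(x_{j+1})=0$. By (17),
$$v^i(x_j+\xi)=-a_{i,j}\,\xi^M+O(\xi^{M+1}).$$
Here $a_{0,n}=b^{N^2}$, $a_{0,j}=0$ for $j\ne n$, and $a_{i,j}=\gamma\theta^Mc_{i,j+1}$ for $i\ge1$. Hence, near $x_j$,
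$$\mathcal TH^i-H^i=v^i+px(v^i)'+\tfrac14\big((v^i)'\big)^2-h^i=-px_jMa_{i,j}\,\xi^{M-1}+O(\xi^M).$$
Substitution in (4) proves (18) for $i+1$, with
$$c_{i+1,j}=\sum_{l\ge0}(\lambda\gamma\theta^{M-1})^l\,px_{j+l}Ma_{i,j+l}\ \ge\ p\,\theta^ja_{i,j}.$$

*4) Contradiction.* Following the indices $j=n-i$ gives
$$c_{N-2,j_0}\ge b^{N^2}\prod_{i=0}^{N-3}\gamma p\,\theta^{\,n+N-2i}=(\gamma p)^{N-2}\,b^{N^2}\theta^{(N-2)(n+3)}.$$
Since $N/n\to1$ and $b\theta>1$, this tends to infinity with $k$. But $(H^{N-2})''(x_{j_0})=2g-2c_{N-2,j_0}$, which contradicts the choice of $I$.

Finally, $C^2$ convergence would make the functions $(H^i)''$ equicontinuous near $0$. As $(H^i)''(0)\ge0$, an interval $I$ as above would then exist. ∎

## Appendix C: Proof of Theorem 3

In the variable $-\ln x$, the linearization of (2) is a delay equation with characteristic function $\chi$. Our transform argument is inspired by the theory of small solutions of linear delay equations [16].

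The function $\chi$ has infinitely many zeros. Otherwise Hadamard's theorem would make it a polynomial times an exponential, which is incompatible with $\chi(+\infty)=1$ and $\chi(-\infty)=\infty$. At a zero, $\gamma|1+pz|=\theta^{-\operatorname{Re}z}$. Hence there are zeros
$$z_k=s_k+\mathrm i\omega_k,\qquad s_k\to\infty,\qquad\omega_k\asymp\theta^{-s_k}.\tag{19}$$

Let $V=px^2+v$ be a smooth solution with $v=O(x^3)$, and put $h=v+pxv'+\frac14v'^2$. Completing the square in (2) gives
$$v(x)=\eta(x)+\min_y\{(R+\gamma g)(y-\theta x)^2+\gamma h(y)\}.$$
For small $x>0$, the minimizer is $\theta x+O(x^2)\in[0,x]$. The minimum thus differs from $\gamma h(\theta x)$ by at most $C\sup_{[0,x]}|h'|^2$. Writing $\mathcal Lv(x)=\gamma v(\theta x)+\gamma p\theta x\,v'(\theta x)$, we obtain
$$v-\mathcal Lv=\eta+\mathcal N,\qquad|\mathcal N(x)|\le Cx^2\sup_{[0,x]}|v''|^2.\tag{20}$$
A first nonzero Taylor term $cx^k$ of $v$ would satisfy $c\chi(k)=0$. Hence $v$ is flat. Relation (20) is invariant under the rescaling $\varphi_r(x)=r^{-2}\varphi(rx)$.

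Fix a smooth cutoff $\psi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $W=\psi v_r$ and $E=W-\mathcal LW$. Then $E=\eta_r+\mathcal N_r$ on $[0,1]$, and $E$ is supported in $[0,2/\theta]$. Use the Mellin transform $\hat\varphi(z)=\int_0^\infty\varphi(x)x^{-z-1}dx$. By flatness, $\hat W$ and $\hat E$ are entire and decrease rapidly in vertical strips. Moreover,
$$\hat E=\chi\hat W.\tag{21}$$

**Lemma 3.** *There are $s_*,\varepsilon,r_0,C>0$ with the following property. If $r\le r_0$, $\bar s\ge s_*$ and $|\eta_r|\le\frac\varepsilon2x^{\bar s}$ on $[0,1]$, then $|E|\le\varepsilon$ everywhere, and on $[0,1]$,*
$$|v_r(x)|\le C\varepsilon x^{0.9\bar s-3},\qquad|\mathcal N_r(x)|\le\varepsilon x^{1.5\bar s}.$$

*Proof:* Given $s_*$ and $\varepsilon$, flatness provides $r_0$ such that, for $r\le r_0$, the $C^{20}$ norms of $W$ and $E$ are at most $\varepsilon$ and $|E|\le\varepsilon x^{s_*}$ on $[0,1]$. The constants below do not depend on $s$, $r$ or $\varepsilon$.

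We use the Landau–Kolmogorov inequality with supremum norms on $[0,x]$:
$$x^j\|\varphi^{(j)}\|\le C\Big(\|\varphi\|+\|\varphi\|^{1-j/20}\big(x^{20}\|\varphi^{(20)}\|\big)^{j/20}\Big),\qquad j=1,2.\tag{22}$$
Suppose that $|E|\le\varepsilon x^s$ on $[0,1]$ with $s\ge s_*$. By (22), $|(x\partial_x)^2E|\le C\varepsilon x^{0.9s}$ there. Two integrations by parts give
$$|\hat E(z)|\le C\varepsilon|z|^{-2},\qquad1\le\operatorname{Re}z\le0.9s-1.$$

Put $\sigma=0.9s-2$. Let $Y$ be the least number not below $\theta^{-\sigma}/(\gamma p)$ with $\theta^{\mathrm iY}=\mathrm i$. Form a contour from the following pieces:

- the segment $\operatorname{Re}z=\sigma+1$, $|\operatorname{Im}z|\le Y$, where $|1-\chi|\le\theta+o(1)$ as $s\to\infty$;
- the rays $\operatorname{Re}z=\sigma-1$, $|\operatorname{Im}z|\ge Y$, where $|1-\chi|\ge1/\theta$;
- the two horizontal segments joining them, where $\operatorname{Re}(1-\chi)=-\gamma pY\theta^{\operatorname{Re}z}<0$.

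If $s_*$ is large, $|\chi|$ is bounded below on this contour, uniformly in $s$. Mellin inversion along it, with (21), gives $|W(x)|\le C\varepsilon x^{0.9s-3}$ on $[0,1]$. By (20) and (22),
$$|\mathcal N_r(x)|\le C\varepsilon^2x^{1.62s-7.4}\le\tfrac\varepsilon2x^{1.5s},$$
provided that $s_*\ge62$ and $\varepsilon$ is small. The exponent in the bound on $E$ therefore improves from $s$ to $\min(1.5s,\bar s)$. It reaches $\bar s$ in finitely many steps, and one more step proves the lemma. ∎

We now construct $\eta$. Choose $\alpha\in(\frac34,1)$ with $\theta^{-1/\alpha}<\beta$. Pass to a rapidly increasing subsequence of (19) with $s_k/s_{k-1}\to\infty$, and put $y_k=\theta^{s_k}$. Take a nonzero function $0\le\varphi\le1$, supported in $[0,1]$, with $|\varphi^{(m)}|\le C^{m+1}m!^2$. Set
$$\eta=\sum_k\eta^k,\qquad\eta^k(x)=\theta^{\alpha s_k^2}\,\varphi\big(\ln(x/y_k)\big)\cos(\omega_k\ln x),$$
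with $\eta=0$ for $x\le0$. The supports lie in the disjoint intervals $[y_k,\mathrm ey_k]$, and $|\eta^k(x)|\le x^{\alpha s_k}$. By (19),
$$|(\eta^k)^{(m)}|\le C^{m+1}m!^3\,\theta^{\alpha s_k^2-2ms_k}=C^{m+1}m!^3\,\theta^{-m^2/\alpha}\,\theta^{\alpha(s_k-m/\alpha)^2}.$$
Thus $\eta$ is smooth and flat, with index at most $\theta^{-1/\alpha}$.

Suppose that a smooth solution exists. For large $k$, take $r=y_{k-1}$. Only the terms of index at least $k$ contribute to $\eta_r$ on $[0,1]$, so Lemma 3 applies with $\bar s=\alpha s_k$. Since $1.5\alpha>1$, the function $E-(\eta^k)_r$ is bounded by $Cx^{s_k+1}$ on $[0,1]$, and by $\varepsilon$ on $[1,2/\theta]$. Its transform at $z_k$ is therefore bounded uniformly in $k$.

By (21), $\hat E(z_k)=0$. Hence the transform of $(\eta^k)_r$ at $z_k$, which equals $r^{z_k-2}\widehat{\eta^k}(z_k)$, is bounded. On the other hand,
$$\operatorname{Re}\widehat{\eta^k}(z_k)=\theta^{\alpha s_k^2}\int\varphi\big(\ln(x/y_k)\big)\cos^2(\omega_k\ln x)\,x^{-s_k-1}dx\ \ge\ C^{-1}\mathrm e^{-s_k}\theta^{-(1-\alpha)s_k^2}.$$
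Since $|r^{z_k-2}|\ge\theta^{s_{k-1}s_k}=\theta^{o(s_k^2)}$, the product is unbounded. This is a contradiction. ∎

## Appendix D: Proof of Theorem 4

*1)* When $\eta=0$, Lemma 3 holds with a fixed $r$ and arbitrarily large $\bar s$. Thus $v_r=0$ on $[0,1)$. The symmetry $(x,u)\mapsto(-x,-u)$ handles negative $x$.

*2)* We adapt the parameterization method [17]. Take a zero $z=s+\mathrm i\omega$ from (19) with $s>k$ large, and put $\nu=z-2$. Let $\mathcal A$ be the Banach algebra of power series $\phi=\sum\phi_{jl}\zeta_1^j\zeta_2^l$ with norm $\sum|\phi_{jl}|$. We seek $\phi,\xi\in\mathcal A$ such that
$$V(x)=x^2\phi(\zeta),\qquad F(x)=\theta x\,\mathrm e^{\xi(\zeta)},\qquad\zeta=(|x|^\nu,|x|^{\bar\nu}).$$
Define
$$\partial=\nu\zeta_1\partial_{\zeta_1}+\bar\nu\zeta_2\partial_{\zeta_2},\qquad\Theta=\phi+\tfrac14\big((2+\partial)\phi\big)^2,\qquad\Sigma_\xi=(\theta^\nu\mathrm e^{\nu\xi}\zeta_1,\ \theta^{\bar\nu}\mathrm e^{\bar\nu\xi}\zeta_2).$$
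The first-order condition and (2) become
$$0=2R(\theta\mathrm e^\xi-A)+\gamma\theta\mathrm e^\xi\,\big((2+\partial)\Theta\big)\circ\Sigma_\xi,\tag{23}$$
$$\phi=q_0+R(\theta\mathrm e^\xi-A)^2+\gamma\theta^2\mathrm e^{2\xi}\,\Theta\circ\Sigma_\xi.\tag{24}$$

For small $\xi$, both components of $\Sigma_\xi$ have norm less than $1$. Each $(\partial^m\phi)\circ\Sigma_\xi$ is then a normally convergent series in $\mathcal A$, so both right sides are holomorphic near $(\phi,\xi)=(p,0)$. At that point (23) holds, and its derivative in $\xi$ is multiplication by $2\theta(R+\gamma g)$. Solving (23) for $\xi$ turns (24) into $\phi=\mathcal M(\phi)$, where $\mathcal M$ is holomorphic and $\mathcal M(p)=p$.

The right side of (24) has zero derivative in $\xi$ at $(p,0)$. Therefore
$$D\mathcal M(p)\,\zeta_1^j\zeta_2^l=\big(1-\chi(2+j\nu+l\bar\nu)\big)\,\zeta_1^j\zeta_2^l.$$
The multiplier is $1$ when $j+l=1$. For $j+l=m\ge2$, use $\gamma\theta^s|1+pz|=1$ and $|1+pz|\ge\max(1+2p,\,p|\nu|)$. They bound the modulus of the multiplier by $(1+m)\theta^{(m-1)(s-2)}$, which is at most $\frac12$ for large $s$.

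Let $\mathcal A_2$ be the closed ideal of series with no constant or linear terms. We have shown that $I-D\mathcal M(p)$ is invertible on $\mathcal A_2$. Equations (23) and (24) descend to $\mathcal A/\mathcal A_2$, where any product of two series without constant terms vanishes. Hence $\mathcal M(\phi)-\phi\in\mathcal A_2$ whenever
$$\phi=p+c(\zeta_1+\zeta_2)+\psi,$$
with $c$ and $\psi\in\mathcal A_2$ small. The implicit function theorem gives a unique small solution $\psi=\psi_c$, with $\psi_0=0$.

The equations commute with the involution $\phi_{jl}\mapsto\overline{\phi_{lj}}$. By uniqueness, $V_c$ and $F$ are real for real $c$.

Apart from the quadratic terms, all powers of $|x|$ in $V_c$ and in $H_c=x^2\Theta$ have exponents with real part at least $s>k$. Their coefficients are $O(c)$, with at most polynomial growth in $j+l$. Termwise differentiation on $[-\frac12,\frac12]$ shows that $V_c$ and $H_c$ are $C^k$ and tend in $C^k$ to $px^2$ and $gx^2$.

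For small $c$, both functions are therefore strongly convex, and $|F(x)|\le\frac{1+\theta}2|x|$. Take $\mathcal U$ large enough to contain the inputs $F(x)-Ax$ in its interior. The critical point in (23) is then the minimizer, so $V_c$ solves (2) and its policy is stabilizing. Finally, $V_c'=2q_0x-2RA(F-Ax)$, so distinct solutions have distinct policies. ∎
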